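# A short convergence proof for the Eckstein–Silva relative error criterion

Claude

*Autonomous unpublished manuscript*

**Abstract** Eckstein and Silva introduced a relative error criterion for augmented Lagrangian subproblems and proved a global convergence theorem for it. This paper gives a shorter and more elementary proof of that entire theorem under its original hypotheses: a closed proper convex problem in finite dimension, a tolerance $\sigma\in[0,1)$, and penalty parameters bounded away from zero. The proof evaluates one inequality at two points. At a saddle point, when one exists, the inequality yields all the convergence assertions. At a weighted mean of the iterates, it shows that bounded primal-dual iterates force a saddle point to exist. No theory of maximal monotone operators is needed, and the only result quoted from convex analysis is the biconjugate theorem. A few more lines recover the result of Alves and Svaiter that the multipliers converge whenever there is a saddle point.

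**Mathematics Subject Classification** 90C25 · 90C30

## 1 Introduction, background, and summary

The purpose of this paper is to simplify the convergence theory of the inexact augmented Lagrangian method of Eckstein and Silva [4]. The standard application of that method is the convex program

$$
\min\ f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\le 0, \tag{1}
$$

in which $h$ is affine, while $f$ and the components of $g$ are differentiable convex functions on $\mathbb R^n$. Given multipliers $p^{k-1}=(\lambda^{k-1},\mu^{k-1})$ and a penalty parameter $c_k>0$, iteration $k$ of the method of multipliers minimizes

$$
L_k(x)=f(x)+\langle\lambda^{k-1},h(x)\rangle+\frac{c_k}{2}\|h(x)\|^2+\frac1{2c_k}\big\|\max\{0,\mu^{k-1}+c_kg(x)\}\big\|^2 \tag{2}
$$

and then updates the multipliers.

In practice the minimization must be stopped early. Rockafellar's classical stopping rules [13,14] use a summable sequence of tolerances. For the proximal point algorithm, Solodov and Svaiter [15] replaced this sequence by a single relative tolerance. The method of [4] does the same for (2), with a test that needs only the gradient of $L_k$. It carries an auxiliary vector $w^k$ and requires, for a fixed $\sigma\in[0,1)$,

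$$
y^k=\nabla L_k(x^k),\qquad \lambda^k=\lambda^{k-1}+c_kh(x^k),\qquad \mu^k=\max\{0,\mu^{k-1}+c_kg(x^k)\}, \tag{3}
$$

$$
2c_k\big|\langle w^{k-1}-x^k,y^k\rangle\big|+c_k^2\|y^k\|^2\le\sigma\|p^{k-1}-p^k\|^2, \tag{4}
$$

$$
w^k=w^{k-1}-c_ky^k. \tag{5}
$$

The main theorem of that paper, [4, Proposition 1], treats an abstract form of (3)–(5) for general closed proper convex problems, assuming $\inf_k c_k>0$. If the Lagrangian has a saddle point, then $\{p^k\}$ and $\{w^k\}$ are bounded, the residuals tend to zero, the primal and dual values tend to the optimal value, and the accumulation points of $\{x^k\}$ and $\{p^k\}$ are optimal. Otherwise, $\{(x^k,p^k)\}$ is unbounded.

The proof in [4] starts from a Fejér inequality and then needs two further arguments. For the objective values, it shows that $\langle x^k,y^k\rangle\to0$, bounds the lower limit of the dual values, bounds their upper limit through nested subsequences, and transfers the result to the primal values. For the case with no saddle point, it follows [14] and adds the normal cone map of a large ball to the subdifferential of the Lagrangian. That step relies on the maximal monotonicity of this subdifferential, on Rockafellar's sum theorem [11], and on the existence of zeros of maximal monotone operators with bounded domain [9].

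The only other complete proof known to us is that of Eckstein and Yu [5, Sect. 3.1], who allow relaxed multiplier steps and retain both of these arguments. Alves and Svaiter [1] added to the theorem the convergence of the whole multiplier sequence, and Zhao and Chen [17] build on [1,4] to obtain convergence rates. The variants in [16,18] include a primal proximal term with strictly positive weight, so they concern a different algorithm.

Our proof removes both further arguments. Write $z^k=(x^k,p^k)$, and let $v^k$ be the residual of the optimality conditions at $z^k$. The Fejér calculation is valid at any reference point $z$, and it produces a term $\langle z^k-z,v^k\rangle$, which [4,5] discard once its sign is known. We use this term in two ways.

- When $z$ is a saddle point, the term is the sum of two nonnegative quantities. Up to terms linear in $v^k$, they are the primal and dual objective errors. Keeping the term therefore proves convergence of the values.
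- When $z$ is the weighted mean of $z^1,\dots,z^N$, the weighted sum of the first $N$ terms is nonnegative. The mean can therefore stand in for a saddle point, and no existence theorem is needed.

The tools themselves are known. The basic calculation comes from [4]. Keeping function values in a Fejér inequality is standard for the proximal point algorithm; see Güler [6]. Evaluating such an inequality at a weighted mean is a device from the ergodic complexity analysis of Monteiro and Svaiter [7], and the nonnegativity just mentioned is a special case of the transportation formula of [3]. Obtaining solutions by averaging a bounded orbit is familiar from nonlinear ergodic theory [2]. Our contribution is to show that these tools reduce the theorem of [4] to one inequality and two substitutions.

Section 2 sets out the duality framework and proves the two facts about it that we use. Section 3 states the abstract method, and Sect. 4 proves the theorem, followed by the result of [1]. Section 5 compares the proofs and records two by-products.

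## 2 Parametric duality and the Fenchel gap

We work in Rockafellar's framework [10,12], with the sign conventions of [4]. Everything in this section is standard, and proofs are included for completeness.

Let $F:\mathbb R^n\times\mathbb R^m\to(-\infty,+\infty]$ be closed, proper and convex. Its Lagrangian and its concave conjugate are

$$
L(x,p)=\inf_{u}\{F(x,u)-\langle u,p\rangle\},\qquad
Q(y,p)=\inf_{x,u}\{F(x,u)-\langle x,y\rangle-\langle u,p\rangle\}, \tag{6}
$$

and the primal and dual problems are

$$
\min_{x\in\mathbb R^n}F(x,0),\qquad \max_{p\in\mathbb R^m}Q(0,p). \tag{7}
$$

The relation $(y,u)\in\partial L(x,p)$ means that

$$
\begin{aligned}
L(x',p)&\ge L(x,p)+\langle y,x'-x\rangle&&\text{for all }x'\in\mathbb R^n,\\
L(x,p')&\le L(x,p)-\langle u,p'-p\rangle&&\text{for all }p'\in\mathbb R^m.
\end{aligned} \tag{8}
$$

A *saddle point* is a pair $(x^*,p^*)$ with $(0,0)\in\partial L(x^*,p^*)$.

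Define the *Fenchel gap*

$$
G(x,u;y,p)=F(x,u)-Q(y,p)-\langle x,y\rangle-\langle u,p\rangle. \tag{9}
$$

Neither $F$ nor $-Q$ takes the value $-\infty$, and both are lower semicontinuous, the latter as a supremum of affine functions. Thus $G$ is well defined and lower semicontinuous, and $G\ge0$ by (6).

The first fact we need is

$$
(y,u)\in\partial L(x,p)\quad\Longleftrightarrow\quad G(x,u;y,p)=0. \tag{10}
$$

To verify it, recall the biconjugate theorem [10, Theorem 12.2]: a lower semicontinuous convex function $\varphi:\mathbb R^m\to(-\infty,+\infty]$ satisfies $\varphi^{**}=\varphi$. Applied to $F(x,\cdot)$, it gives $F(x,u)=\sup_{p'}\{L(x,p')+\langle u,p'\rangle\}$. From (6) we also have $Q(y,p)=\inf_{x'}\{L(x',p)-\langle x',y\rangle\}$. Hence

$$
Q(y,p)+\langle x,y\rangle\ \le\ L(x,p)\ \le\ F(x,u)-\langle u,p\rangle, \tag{11}
$$

and the two lines of (8) say exactly that these two inequalities are equalities. This proves (10). Note that $F(x,u)$ and $Q(y,p)$ are finite when the gap vanishes.

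In particular, $F(x,0)-Q(0,p)=G(x,0;0,p)$ is always nonnegative and vanishes exactly at saddle points. The two components of a saddle point therefore solve the two problems in (7), which then have the same finite optimal value.

The second fact concerns two inclusions $(y,u)\in\partial L(x,p)$ and $(y',u')\in\partial L(x',p')$. They imply

$$
\langle x-x',y-y'\rangle+\langle p-p',u-u'\rangle=G(x,u;y',p')+G(x',u';y,p)\ \ge\ 0. \tag{12}
$$

Indeed, subtract the zero quantities $G(x,u;y,p)$ and $G(x',u';y',p')$ from the middle expression. The values of $F$ and $Q$ cancel, and the remaining inner products form the left side.

## 3 The abstract inexact method of multipliers

Fix $\sigma\in[0,1)$, positive scalars $c_k$, and arbitrary starting vectors $w^0\in\mathbb R^n$ and $p^0\in\mathbb R^m$. The abstract method [4, (24)–(26)] consists of the following conditions on $x^k,y^k,w^k\in\mathbb R^n$ and $p^k\in\mathbb R^m$, for $k\ge1$:

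$$
(y^k,u^k)\in\partial L(x^k,p^k),\qquad\text{where }u^k=\tfrac1{c_k}(p^{k-1}-p^k), \tag{13}
$$

$$
2c_k\big|\langle w^{k-1}-x^k,y^k\rangle\big|+c_k^2\|y^k\|^2\le\sigma c_k^2\|u^k\|^2, \tag{14}
$$

$$
w^k=w^{k-1}-c_ky^k. \tag{15}
$$

To recover (3)–(5) as in [4], write $u=(u_1,u_2)$, and let $F(x,u)$ equal $f(x)$ when $h(x)+u_1=0$ and $g(x)+u_2\le0$, and $+\infty$ elsewhere. Then $L(x,(\lambda,\mu))$ equals $f(x)+\langle\lambda,h(x)\rangle+\langle\mu,g(x)\rangle$ for $\mu\ge0$, and $-\infty$ elsewhere. For the inclusion (13), the second line of (8) becomes

$$
h(x^k)+u_1^k=0,\qquad \mu^k\ge0,\qquad g(x^k)+u_2^k\le0,\qquad\langle\mu^k,g(x^k)+u_2^k\rangle=0,
$$

which is equivalent to the two multiplier updates in (3). The first line then reads $y^k=\nabla_xL(x^k,p^k)=\nabla L_k(x^k)$. Nothing below depends on this particular choice of $F$.

## 4 Proof of convergence for the abstract method

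The following is [4, Proposition 1], with the same hypotheses and conclusions.

**Proposition 1** (Eckstein and Silva) *Assume that $F$ is closed, proper and convex, that $\sigma\in[0,1)$ and $\inf_kc_k>0$, and that (13)–(15) hold for every $k\ge1$.*

*(a) If $L$ has a saddle point, and $V$ denotes the common optimal value of the problems (7), then*

- *$\{p^k\}$ and $\{w^k\}$ are bounded;*
- *$u^k\to0$ and $y^k\to0$;*
- *$F(x^k,u^k)\to V$ and $Q(y^k,p^k)\to V$;*
- *each accumulation point of $\{x^k\}$ is primal optimal, and each accumulation point of $\{p^k\}$ is dual optimal.*

*(b) If $L$ has no saddle point, then $\{x^k\}$ and $\{p^k\}$ are not both bounded.*

*Proof* Put

$$
z^k=(x^k,p^k),\qquad v^k=(y^k,u^k),\qquad s^k=(w^k,p^k).
$$

Then $v^k\in\partial L(z^k)$, $s^k=s^{k-1}-c_kv^k$, and $s^{k-1}-z^k=(w^{k-1}-x^k,\,c_ku^k)$. Condition (14) gives $\|y^k\|\le\|u^k\|$. It also gives the last step of the following calculation, valid for every $z\in\mathbb R^n\times\mathbb R^m$:

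$$
\begin{aligned}
&\|s^k-z\|^2-\|s^{k-1}-z\|^2+2c_k\langle z^k-z,v^k\rangle\\
&\qquad=c_k^2\|v^k\|^2-2c_k\langle s^{k-1}-z^k,v^k\rangle\\
&\qquad=c_k^2\|y^k\|^2-2c_k\langle w^{k-1}-x^k,y^k\rangle-c_k^2\|u^k\|^2\\
&\qquad\le-(1-\sigma)c_k^2\|u^k\|^2.
\end{aligned} \tag{16}
$$

Summing, we obtain for all $z$ and all $N\ge1$

$$
\|s^N-z\|^2+2\sum_{k=1}^Nc_k\langle z^k-z,v^k\rangle+(1-\sigma)\sum_{k=1}^Nc_k^2\|u^k\|^2\ \le\ \|s^0-z\|^2. \tag{17}
$$

*(a)* Take for $z$ a saddle point $z^*=(x^*,p^*)$, so that $F(x^*,0)=Q(0,p^*)=V$. By (12), $\langle z^k-z^*,v^k\rangle=\alpha_k+\beta_k$, where

$$
\alpha_k=G(x^k,u^k;0,p^*)=F(x^k,u^k)-V-\langle u^k,p^*\rangle\ \ge0, \tag{18}
$$

$$
\beta_k=G(x^*,0;y^k,p^k)=V-Q(y^k,p^k)-\langle x^*,y^k\rangle\ \ge0. \tag{19}
$$

Every term on the left of (17) is thus nonnegative. Hence $\{s^k\}$ is bounded and, since $\inf_kc_k>0$, the quantities $\alpha_k$, $\beta_k$ and $u^k$ tend to zero. So does $y^k$, because $\|y^k\|\le\|u^k\|$. Now (18) and (19) show that $F(x^k,u^k)\to V$ and $Q(y^k,p^k)\to V$.

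If $x^\infty$ is an accumulation point of $\{x^k\}$, lower semicontinuity in (18) gives $G(x^\infty,0;0,p^*)=0$. If $p^\infty$ is an accumulation point of $\{p^k\}$, then (19) likewise gives $G(x^*,0;0,p^\infty)=0$. Thus $(x^\infty,p^*)$ and $(x^*,p^\infty)$ are saddle points, so $x^\infty$ and $p^\infty$ are optimal.

*(b)* We prove the contrapositive. Suppose that $\|s^0-z^k\|\le R$ for all $k$. Fix $N$, put $C=\sum_{k=1}^Nc_k$, and take for $z$ the mean $\bar z=C^{-1}\sum_{k=1}^Nc_kz^k$. Then $\|s^0-\bar z\|\le R$, and by (12)

$$
C\sum_{k=1}^Nc_k\langle z^k-\bar z,v^k\rangle
=\sum_{j,k=1}^Nc_jc_k\langle z^k-z^j,v^k\rangle
=\sum_{1\le j<k\le N}c_jc_k\langle z^k-z^j,v^k-v^j\rangle\ \ge0. \tag{20}
$$

So (17) gives $(1-\sigma)\sum_{k=1}^Nc_k^2\|u^k\|^2\le R^2$. As $N$ is arbitrary, we again have $u^k\to0$ and $y^k\to0$. The bounded sequence $\{z^k\}$ has an accumulation point $(x^\infty,p^\infty)$. Since $G(x^k,u^k;y^k,p^k)=0$ for all $k$, lower semicontinuity yields $G(x^\infty,0;0,p^\infty)=0$. Hence $(x^\infty,p^\infty)$ is a saddle point. □

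In [4, Proposition 2], convergence of the whole sequence $\{p^k\}$ is obtained under the additional test $c_k\|y^k\|\le\zeta\|p^{k-1}-p^k\|^2$, for a constant $\zeta\ge0$. Alves and Svaiter [1] showed that this test is unnecessary. Their result follows from the proof above by the classical two-limit argument of Opial [8]. We include it to cover both propositions of [4], and claim no novelty for it.

**Proposition 2** (Alves and Svaiter) *Under the hypotheses of Proposition 1, if $L$ has a saddle point, then $\{p^k\}$ converges to a dual solution.*

*Proof* Let $(x^*,p^*)$ be a saddle point, and let $p'$ and $p''$ be accumulation points of the bounded sequence $\{p^k\}$. We saw that $(x^*,p')$ and $(x^*,p'')$ are saddle points. By (16) and (12), the squared distance from $s^k$ to each of them is nonincreasing, hence convergent. The difference of these squared distances is

$$
\|p^k-p'\|^2-\|p^k-p''\|^2,
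$$

so this sequence converges as well. It has both $-\|p'-p''\|^2$ and $\|p'-p''\|^2$ as subsequential limits, and therefore $p'=p''$. □

## 5 Concluding discussion

The table lists what each part of Proposition 1 requires beyond the Fejér calculation, which all the proofs share.

| Assertion | Proofs in [4] and [5] | Proof above |
|---|---|---|
| Convergence of the values | A proof that $\langle x^k,y^k\rangle\to0$; a lower limit by the subgradient inequality; an upper limit by nested subsequences and semicontinuity; transfer from $Q$ to $F$ | Read from (18)–(19), with no subsequences |
| Unboundedness without a saddle point | Maximality of $\partial L$; truncation to a ball; the sum theorem [11]; the existence theorem [9]; a second pass through the Fejér argument for the truncated operator | Substitution of the mean into (17), using the finite identity (20) |

The argument also has two by-products, both under the hypotheses of Proposition 1.

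First, (14) was used only for $\|y^k\|\le\|u^k\|$ and for the last step of (16). Both uses remain valid if $|\langle w^{k-1}-x^k,y^k\rangle|$ is replaced by $\max\{0,\langle x^k-w^{k-1},y^k\rangle\}$. Propositions 1 and 2 therefore hold for this more permissive criterion.

Second, the convergence of the values comes with an explicit bound. Suppose that $z^*=(x^*,p^*)$ is a saddle point, and set $d=\|s^0-z^*\|$ and

$$
e_k=|F(x^k,u^k)-V|+|Q(y^k,p^k)-V|.
$$

By (18) and (19), $e_k\le\alpha_k+\beta_k+(\|x^*\|+\|p^*\|)\|u^k\|$. By (17), $\sum_kc_k(\alpha_k+\beta_k)\le d^2/2$ and $\sum_kc_k^2\|u^k\|^2\le d^2/(1-\sigma)$. Since the $\ell^2$ norm is at most the $\ell^1$ norm, the triangle inequality in $\ell^2$ gives

$$
\Big(\sum_{k=1}^\infty c_k^2e_k^2\Big)^{1/2}\le\frac{d^2}{2}+\frac{(\|x^*\|+\|p^*\|)\,d}{\sqrt{1-\sigma}}. \tag{21}
$$

In particular, $\min_{k\le N}e_k$ is at most the right side of (21) divided by $(c_1^2+\dots+c_N^2)^{1/2}$, whether or not $\{x^k\}$ is bounded.
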